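\documentclass[a4paper,10pt]{amsart}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{assump}[thm]{Assumption}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\ep}{\epsilon}
\newcommand{\mes}{\hat{\mu}_n}
\newcommand{\cip}{\xrightarrow{P}}
\newcommand{\cil}{\xrightarrow{\mathcal{L}}}

\title[Limits of estimation from differences]{On the limits of Cauchy-type estimation of linear regression from differences}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Kawamo and Masuda estimate regression coefficients under skewed noise by applying the Cauchy quasi-likelihood to first differences. We determine how far this method extends, for smooth monotone Lipschitz losses with a fixed tuning constant, bounded non-degenerate designs and a bounded parameter space. First, a loss of sublinear growth applied to a linear contrast is consistent for every i.i.d.\ noise if and only if the loss is negative definite and the coefficients of the contrast cancel in pairs. Thus the Cauchy estimator needs no assumption on the noise law, whereas every symmetric stable quasi-likelihood of index in $(1,2)$ can be inconsistent. Second, for first differences and noise that puts mass at least $p$ on some interval of length $2$, the smallest worst-case asymptotic variance over all such losses has order $p^{-8/3}$ as $p\to0$. The Cauchy loss gives $p^{-3}\log^{3/2}(1/p)$. A loss chosen without knowledge of $p$ can attain the optimum up to a factor $\log^{\kappa}(1/p)$ exactly when $\kappa>1/3$.
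\end{abstract}

\maketitle

\section{Introduction}

\subsection{Objective and background}

Let $F$ be a probability distribution on $\R$, and let
\begin{equation}
Y_j=X_j\cdot\mu+\ep_j,\qquad \ep_1,\ep_2,\dots\sim\text{i.i.d.}~F,
\end{equation}
with non-random $X_j\in\R^q$. Any intercept and scale are absorbed in $F$. The true value $\mu_0$ lies in a bounded convex open set $\Theta\subset\R^q$.

Motivated by skewed stable $F$, Kawamo and Masuda \cite{KM} introduced the Cauchy quasi-maximum likelihood estimator (CQMLE) based on first differences. In \cite[Theorem 2.4]{KM} they proved its asymptotic normality and a polynomial tail-probability estimate. They assumed logarithmic moments, a shape condition on the density of $\ep_2-\ep_1$, and an identifiability condition. Their estimator rests on two choices: the way of differencing and the quasi-likelihood. We ask which choices work for all $F$, and how much the variance can be reduced by changing the quasi-likelihood.

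A \emph{contrast} is a vector $c=(c_1,\dots,c_m)$ with non-zero entries summing to zero. It is \emph{balanced} if its entries can be grouped into pairs $\{a,-a\}$. The first difference $(-1,1)$ is balanced. The contrast $(1,1,-2)$, used in \cite{KM} to estimate skewness, is not.

Throughout, a \emph{loss} is an even $C^2$ function $\rho\not\equiv0$ with $\rho(0)=0$, non-decreasing on $[0,\infty)$, such that $\psi:=\rho'$ and $\rho''$ are bounded. It is \emph{sublinear} if $\rho(x)=o(|x|)$ as $|x|\to\infty$, which is the case whenever $\psi$ redescends to zero. It is \emph{negative definite} if
\begin{equation}\label{eq:nd}
\rho''(x)=\int_{[0,\infty)}\cos(tx)\,\Lambda(dt)
\end{equation}
for a finite measure $\Lambda$. By the L\'evy--Khintchine formula, this says that $e^{-\rho}$ is an infinitely divisible characteristic function.

Write $\Delta^c_j\zeta:=\sum_{i=1}^m c_i\zeta_{j+i-1}$ for a sequence $\zeta$. Given $n+m-1$ observations, we study any measurable choice of
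\begin{equation}
\mes\in\operatorname*{argmin}_{\mu\in\overline\Theta}\sum_{j=1}^n\rho(\Delta_j^cY-\Delta_j^cX\cdot\mu).
\end{equation}
The CQMLE corresponds to $c=(-1,1)$ and $\rho(x)=\frac12\log(1+x^2)$, which satisfies \eqref{eq:nd} with $\Lambda(dt)=te^{-t}dt$.

Differencing is an established way to remove asymmetry; see \cite{HP}, and \cite{PJL} for its use with the Huber loss. For non-convex losses, however, symmetry is not enough: Freedman and Diaconis \cite{FD} showed that redescending location estimators can be inconsistent under symmetric multimodal noise. Analyses of the Cauchy loss therefore commonly impose a shape condition, as in \cite{KM,WBK}. A difference has more structure than symmetry, since its characteristic function is non-negative. Fan, Hu, Wu and Zhou \cite{FHWZ} exploited this for minimum error entropy regression, and our sufficiency proof uses the same Fourier argument. What is new here is the converse. It is classical that an energy inequality between all pairs of laws characterizes negative definite kernels \cite{BCR}, but in regression only one law and its translates are available.

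Here is a small example of what can go wrong. Take first differences and the biweight loss, for which $\rho''(x)=(1-x^2)_+(1-5x^2)$. Let $F$ be uniform on $\{0,\pm\sqrt{3/5}\}$. Then
\[
E[\rho''(\ep_2-\ep_1)]=\tfrac13-\tfrac49\cdot\tfrac45=-\tfrac1{45},
\]
and Lemma \ref{lem:basic} below shows that $\mes$ is inconsistent.

Once the assumptions on $F$ are gone, it is natural to measure accuracy over the classes
\begin{equation}
\mathcal F_p:=\{F:\ F([x-1,x+1])\ge p\text{ for some }x\in\R\}.
\end{equation}
For symmetric noise with mass $p$ on $[-1,1]$ and well-spread designs, d'Orsi, Novikov and Steurer \cite{DNS} showed that the Huber estimator has squared error $O(p^{-2}q/n)$, which is optimal. Differencing can reduce the central mass from $p$ to order $p^2$, so their bound applied to disjoint differences gives $p^{-4}$. We show that the best exponent for first differences is $8/3$; see Table \ref{tab}. This is a minimax variance problem in the sense of Huber \cite{Hub}, posed over laws of differences.

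\begin{table}[ht]
\centering
\begin{tabular}{ll}
\hline
Loss applied to first differences & Worst-case variance over $\mathcal F_p$\\
\hline\hline
Best convex loss & $p^{-4}$\\
Cauchy loss (CQMLE) & $p^{-3}\log^{3/2}(1/p)$\\
One loss for all $p$ & $O(p^{-8/3}\log^{\kappa}(1/p))$ possible iff $\kappa>1/3$\\
Best loss for given $p$ & $p^{-8/3}$\\
\hline
\end{tabular}
\medskip
\caption{Orders of the asymptotic variance as $p\to0$, for bounded $X_j$ satisfying Assumption \ref{as}.}
\label{tab}
\end{table}

\subsection{Outline and summary}

In Section \ref{sec:class}, we classify the pairs of a contrast and a sublinear loss that are consistent for every $F$ (Theorem \ref{thm:class}). These pairs satisfy a Gaussian-type tail estimate. Every other pair fails for a noise density within a factor $1\pm\delta$ of a stable density of large scale. Among the non-Gaussian symmetric stable quasi-likelihoods, the Cauchy one has the largest index that always works (Corollary \ref{cor:stable}).

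In Section \ref{sec:var}, we specialize to first differences and prove the bounds in Table \ref{tab} (Theorem \ref{thm:var}). They concern the asymptotic variance, with $n\to\infty$ before the supremum over $F$ is taken.

As in \cite{KM}, the loss does not depend on the data. Procedures that estimate a scale along with $\mu$ are not covered.

\section{Consistency under arbitrary noise}\label{sec:class}

Put $Z_j:=\Delta_j^cX$, $S_j:=\Delta_j^c\ep$, $S:=S_1$, and $A^{\otimes2}:=AA^\top$. Let $\varphi$ and $\chi$ be the characteristic functions of $\ep_1$ and $S$.

\begin{assump}\label{as}
~
\begin{enumerate}
\item $B:=\sup_j|Z_j|<\infty$, and there is $\lambda>0$ such that $n^{-1}\sum_{j=1}^nZ_j^{\otimes2}\ge\lambda I_q$ for all large $n$.
\item The limits $C_0:=\lim n^{-1}\sum_{j=1}^nZ_j^{\otimes2}$ and $D_0:=\lim n^{-1}\sum_{j=1}^nZ_jZ_{j+1}^\top$ exist.
\end{enumerate}
\end{assump}

\begin{rem}
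For first differences, these conditions follow from the design conditions (1)--(3) of \cite[Assumption 2.1]{KM}. Conditions (4) and (5) there, on identifiability and on the noise, are not imposed. Our item (2) is needed only in Section \ref{sec:var}.
\end{rem}

Define
\[
M(u):=E[\rho(S+u)-\rho(S)],\qquad H:=M''(0)=E[\rho''(S)].
\]
Since $\psi$ and $\rho''$ are bounded and continuous, $M$ is finite and of class $C^2$ for every $F$.

\begin{lem}\label{lem:basic}
Let $\rho$ be a loss and suppose that Assumption \ref{as}(1) holds. Put $U:=B\operatorname{diam}\Theta$.
\begin{enumerate}
\item If $M(u)\ge ku^2$ on $[-U,U]$ for some $k>0$, then for some $K>0$,
\begin{equation}\label{eq:tail}
\sup_nP\big[\sqrt n\,|\mes-\mu_0|>r\big]\le Ke^{-r^2/K},\qquad r>0.
\end{equation}
\item If $H<0$, then for some $r_0,K>0$,
\begin{equation}\label{eq:fail}
P\big[|\mes-\mu_0|\le r_0\big]\le Ke^{-n/K},\qquad n\ge1.
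\end{equation}
\end{enumerate}
\end{lem}

\begin{proof}
Finitely many $n$ can be absorbed in $K$, so we take $n$ large. For $h\in\overline\Theta-\mu_0$, let
\[
G_n(h):=\sum_{j=1}^n\{\rho(S_j-Z_j\cdot h)-\rho(S_j)\},\qquad
W_n:=\sup_h|\partial_hG_n(h)-E[\partial_hG_n(h)]|.
\]
Then $\hat h:=\mes-\mu_0$ minimizes $G_n$, and by the convexity of $\Theta$,
\begin{equation}\label{eq:dev}
\Big|G_n(h)-\sum_{j=1}^nM(-Z_j\cdot h)\Big|\le|h|W_n.
\end{equation}

To bound $E[W_n]$, fix a coordinate $l$ and a residue class $J\subset\{1,\dots,n\}$ modulo $m$. The variables $S_j$, $j\in J$, are independent. The maps $u\mapsto Z_{jl}\{\psi(S_j-u)-\psi(S_j)\}$ vanish at $0$ and are $B\|\rho''\|_\infty$-Lipschitz. With independent random signs $e_j$, the contraction inequality \cite[Theorem 4.12]{LT} gives
\begin{align*}
E\sup_h\Big|\sum_{j\in J}e_jZ_{jl}\psi(S_j-Z_j\cdot h)\Big|
&\le B\|\psi\|_\infty\sqrt n+2B\|\rho''\|_\infty E\sup_h\Big|\sum_{j\in J}e_jZ_j\cdot h\Big|\\
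&\le B(\|\psi\|_\infty+2U\|\rho''\|_\infty)\sqrt n.
\end{align*}
Symmetrization and summation over $l$ and $J$ yield $E[W_n]=O(\sqrt n)$. Changing one $\ep_i$ changes $W_n$ by at most $2mB\|\psi\|_\infty$. Hence the bounded differences inequality \cite{McD} gives, for some $K>0$,
\begin{equation}\label{eq:W}
P[W_n>\sqrt n\,r]\le Ke^{-r^2/K},\qquad r>0.
\end{equation}

\smallskip\noindent\textit{Proof of (1).}
By \eqref{eq:dev}, $0\ge G_n(\hat h)\ge k\lambda n|\hat h|^2-|\hat h|W_n$. Thus $|\hat h|\le W_n/(k\lambda n)$, and \eqref{eq:W} applies.

\smallskip\noindent\textit{Proof of (2).}
For small $u$ we have $M(u)+M(-u)\le Hu^2/2$. Fix a sufficiently small $h_0\ne0$ and put $d:=|H|\lambda|h_0|^2/16$. Then $E[G_n(h_0)]+E[G_n(-h_0)]\le-8dn$. On the event $\{|h_0|W_n\le2dn\}$, \eqref{eq:dev} therefore gives $G_n(\hat h)\le-2dn$. On the other hand, $G_n(h)\ge-dn$ whenever $|h|\le r_0:=d/(B\|\psi\|_\infty)$. So $|\hat h|>r_0$ on this event, and \eqref{eq:W} applies again.
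\end{proof}

Call a probability density $f_0$ \emph{regular} if it is positive and of class $C^2$, with $f_0'$ and $f_0''$ integrable. Every stable density with skewness in $(-1,1)$ is regular. Indeed, it is positive, smooth and unimodal \cite{Sat}, so that $f_0'\in L^1$; and it is a convolution of two stable densities, so that $f_0''\in L^1$.

\begin{thm}\label{thm:class}
Let $c$ be a contrast and $\rho$ a sublinear loss, and fix a design satisfying Assumption \ref{as}(1). The following are equivalent.
\begin{enumerate}
\item[(a)] $\mes\cip\mu_0$ for every $F$.
\item[(b)] $c$ is balanced and $\rho$ is negative definite.
\item[(c)] For every $F$, the estimate \eqref{eq:tail} holds with some $K=K(F)$.
\end{enumerate}
If (b) fails, let $f_0$ be any regular density and let $\delta\in(0,1)$. Then, for every sufficiently large $s$, there is a noise density $f$ with
\begin{equation}\label{eq:ratio}
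1-\delta\le\frac{f(x)}{s^{-1}f_0(x/s)}\le1+\delta,\qquad x\in\R,
\end{equation}
under which \eqref{eq:fail} holds. The implication from (b) to (c) does not require sublinearity.
\end{thm}

\begin{proof}
Clearly (c) implies (a), and the assertion on $f$ shows that (a) implies (b).

\smallskip\noindent\textit{Proof that (b) implies (c).}
We first show that $\Lambda([0,\tau])>0$ for every $\tau>0$. Otherwise $\psi(x)=\int_{(\tau,\infty)}t^{-1}\sin(tx)\Lambda(dt)$. Take a real even Schwartz function $\xi\not\equiv0$ whose Fourier transform is supported in $(-\tau/2,\tau/2)$. Then $\int x\xi(x)^2\sin(tx)dx=0$ for $t>\tau$, so that $\int x\psi(x)\xi(x)^2dx=0$. Now $x\psi(x)\ge0$, and $\xi$ is analytic and so has isolated zeros. This forces $\psi\equiv0$, a contradiction.

Since $c$ is balanced, $\chi$ is a product of factors $|\varphi(at)|^2$. It is thus non-negative, and positive near $0$. In particular $S$ is symmetric, so $M(0)=M'(0)=0$. By \eqref{eq:nd},
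\begin{equation}\label{eq:M2}
M''(u)=\int\cos(tu)\chi(t)\Lambda(dt),\qquad H=\int\chi\,d\Lambda>0.
\end{equation}
Integrate twice, and use $1-\cos y\ge y^2/4$ for $|y|\le1$. For $|u|\le U$ we get
\[
M(u)=\int\frac{1-\cos(tu)}{t^2}\chi(t)\Lambda(dt)\ge\frac{u^2}4\int_{[0,1/U]}\chi\,d\Lambda,
\]
where the fraction is read as $u^2/2$ at $t=0$. The last integral is positive, and Lemma \ref{lem:basic}(1) gives (c).

\smallskip\noindent\textit{Construction of $f$.}
Suppose that (b) fails. By Lemma \ref{lem:basic}(2), it suffices to find $f$ satisfying \eqref{eq:ratio} and $H<0$. Let $\mathcal A$ be the set of distinct values among $|c_1|,\dots,|c_m|$. For $\omega>0$ and phases $(\theta_a)_{a\in\mathcal A}$, put
\begin{equation}\label{eq:f}
f(x):=\frac1{Ns}f_0\Big(\frac xs\Big)\Big\{1+2\eta\sum_{a\in\mathcal A}\cos(a\omega x+\theta_a)\Big\},
\end{equation}
where $N=N(s,\omega)$ is the normalizing constant. Both $N$ and the factor in braces lie in $[1-2m\eta,1+2m\eta]$. We fix $\eta>0$ so small that \eqref{eq:ratio} holds.

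Let $\Phi(y):=\prod_{i=1}^mf_0(y_i)$, $w(0):=1$, and $w(\pm a):=\eta e^{\pm\mathrm i\theta_a}$. Expanding the product of $m$ copies of \eqref{eq:f} gives
\[
N^mH=\sum_{b}\Big(\prod_{i=1}^mw(b_i)\Big)T_b,\qquad
T_b:=\int_{\R^m}\rho''(s\,c\cdot y)e^{\mathrm is\omega b\cdot y}\Phi(y)dy,
\]
where $b$ runs over $(\{0\}\cup\mathcal A\cup-\mathcal A)^m$.

If $b$ is not a multiple of $c$, choose $z\in\R^m$ with $z\cdot c=0$ and $z\cdot b=1$. The factor $\rho''(s\,c\cdot y)$ is constant in the direction $z$. Two integrations by parts in that direction give
\[
|T_b|\le(s\omega)^{-2}\|\rho''\|_\infty\|(z\cdot\partial_y)^2\Phi\|_{L^1}.
\]
If $b=\tau c$ with $\tau\ne0$, then $|\tau|\mathcal A\subset\mathcal A$. Comparing the largest and the smallest elements gives $|\tau|=1$. Only $b=0$ and $b=\pm c$ remain.

Let $g$ be the density of $c\cdot y$ under $\Phi$. It is positive, bounded and of class $C^1$, and $g'$ is bounded and integrable. For every $R>0$,
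\[
|sT_0|=\Big|\int\psi(sy)g'(y)dy\Big|\le2\|g'\|_\infty\frac{\rho(sR)}s+\|\psi\|_\infty\int_{|y|>R}|g'(y)|dy.
\]
By sublinearity, $sT_0\to0$ as $s\to\infty$. Put $\vartheta:=\sum_i\operatorname{sgn}(c_i)\theta_{|c_i|}$. We have shown that
\[
sN^mH=2\eta^m\int\rho''(x)\cos(\omega x+\vartheta)g(x/s)dx+o(1),
\]
uniformly for $\omega$ in compact subsets of $(0,\infty)$.

We now average over $\omega$ with a weight $0\le u\in C_c^\infty((0,\infty))$. The function $x\mapsto\int\cos(\omega x+\vartheta)u(\omega)d\omega$ is rapidly decreasing, and $\rho''$ is even. Dominated convergence therefore gives
\begin{equation}\label{eq:lim}
\lim_{s\to\infty}\int sN^mH\,u(\omega)d\omega=2\eta^mg(0)\,\mathcal J(u)\cos\vartheta,
\end{equation}
where
\[
\mathcal J(u):=\int\rho''(x)\Big(\int\cos(\omega x)u(\omega)d\omega\Big)dx.
\]

If $\rho$ is not negative definite, Lemma \ref{lem:test} below provides $u$ with $\mathcal J(u)<0$, and we take all $\theta_a=0$.

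If $c$ is not balanced, some $\theta_a$ has a non-zero coefficient in $\vartheta$, so $\cos\vartheta$ can be given either sign. Moreover $\mathcal J(u)\ne0$ for some $u$. Otherwise Lemma \ref{lem:test}, applied to $\rho$ and to $-\rho$, would give $\rho''\equiv0$.

In both cases the limit \eqref{eq:lim} can be made negative. Hence, for every large $s$, there is $\omega$ with $H<0$.
\end{proof}

\begin{lem}\label{lem:test}
Let $\rho$ be an even $C^2$ function with $\rho'$ and $\rho''$ bounded. If $\mathcal J(u)\ge0$ for all $0\le u\in C_c^\infty((0,\infty))$, then \eqref{eq:nd} holds for a finite measure $\Lambda$.
\end{lem}

\begin{proof}
For $u\in C_c^\infty(\R)$, write $\hat u(x):=\int e^{\mathrm i\omega x}u(\omega)d\omega$, so that $\mathcal J(u)=\int\rho''\hat u$. By symmetry, $\mathcal J(u)\ge0$ for every $u\ge0$ that vanishes near $0$.

For general $u\ge0$, take $\zeta\in C_c^\infty(\R)$ with $0\le\zeta\le1$ and $\zeta=1$ near $0$, and put $u_\tau:=u\,\zeta(\cdot/\tau)$. Then $\hat u_\tau(x)=\tau k_\tau(\tau x)$, where $k_\tau$ is the Fourier transform of $u(\tau\,\cdot)\zeta$. The family $(k_\tau)_{\tau\le1}$ is bounded in the Schwartz space, so integration by parts gives
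\[
|\mathcal J(u_\tau)|\le\tau\|\rho'\|_\infty\|k_\tau'\|_{L^1}\to0\qquad(\tau\to0).
\]
Hence $\mathcal J(u)=\lim_{\tau\to0}\mathcal J(u-u_\tau)\ge0$.

Taking $u=|v|^2$ with complex $v\in C_c^\infty(\R)$, we obtain $\iint\rho''(x-y)\hat v(x)\overline{\hat v(y)}\,dx\,dy\ge0$. Such $\hat v$ are dense in $L^1$. The bounded continuous function $\rho''$ is therefore positive definite, and Bochner's theorem completes the proof.
\end{proof}

For $0<\gamma<2$, let $\phi_\gamma$ be the density with characteristic function $e^{-|t|^\gamma}$.

\begin{cor}\label{cor:stable}
Let $\rho=-\log(\phi_\gamma/\phi_\gamma(0))$ with $0<\gamma<2$, and suppose that Assumption \ref{as}(1) holds. Then $\mes$ is consistent for every $F$ if and only if $c$ is balanced and $\gamma\le1$.
\end{cor}

\begin{proof}
The density $\phi_\gamma$ is smooth, even and unimodal. At infinity, $\phi_\gamma(x)\asymp|x|^{-1-\gamma}$ and $\phi_\gamma^{(k)}(x)=O(|x|^{-1-\gamma-k})$. So $\rho$ is a sublinear loss.

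By Fourier inversion, $e^{-\rho}$ is the characteristic function of the law with density proportional to $e^{-|t|^\gamma}$. For $0<\gamma<2$, this law is known to be infinitely divisible exactly when $\gamma\le1$; see \cite{DBPS}. We recall the reason. For $\gamma\le1$, $e^{-t^\gamma}$ is completely monotone, so the law is a scale mixture of centered Laplace laws, and every such mixture is infinitely divisible \cite{SvH}. For $1<\gamma<2$, a variable $T$ with this law satisfies $-\log P[|T|>t]/(t\log t)\to\infty$, which no infinitely divisible law with non-zero L\'evy measure does \cite[Theorem 26.1]{Sat}. Now apply Theorem \ref{thm:class}.
\end{proof}

\begin{rem}[Other differences]
Differences of order $k$ are balanced exactly when $k$ is odd, so the Cauchy loss works for all $F$ exactly for odd $k$. Failure need not be caused by skewness. For $c=(1,-2,1)$ or $(1,1,-2)$ we have $\vartheta=2\theta_1-\theta_2$, and we may take $\theta_1=0$ and $\theta_2\in\{0,\pi\}$. The density \eqref{eq:f} is then symmetric whenever $f_0$ is.
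\end{rem}

\begin{rem}[Sharpness of the growth condition]
In Theorem \ref{thm:class}, $o(|x|)$ cannot be replaced by $O(|x|)$. The loss with $\rho''(x)=(1+2x^2)e^{-x^2}$ is not negative definite, because $\rho''$ is not maximal at $0$. Yet $M''>0$ for every $F$, so $M(u)\ge M'(0)u+ku^2$ on $[-U,U]$ for some $k>0$. If the $X_j$ are bounded, then $\sum_{j\le n}Z_j=O(1)$. The proof of Lemma \ref{lem:basic}(1), with $W_n+O(1)$ in place of $W_n$, then gives \eqref{eq:tail} for every contrast.
\end{rem}

\section{Worst-case variance based on first differences}\label{sec:var}

From now on $c=(-1,1)$, so that $S=\ep_2-\ep_1$ and $\chi=|\varphi|^2$. Define
\[
v(\rho,F):=\frac{E[\psi(S)^2]}{H^2},\qquad v^*(\rho,p):=\sup_{F\in\mathcal F_p}v(\rho,F),
\]
with $v(\rho,F):=\infty$ if $H\le0$. The next lemma shows that $v$ is the asymptotic variance, up to factors that depend only on the design.

\begin{lem}\label{lem:AN}
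Let $\rho$ be a loss and suppose that Assumption \ref{as} holds. Assume either that $\rho$ is negative definite, or that $S$ has a $C^1$ density $g$ with $g'<0$ on $(0,\infty)$. Then $H>0$ and $\sqrt n(\mes-\mu_0)\cil N(0,V)$, where
\[
k_0\,v(\rho,F)\,C_0^{-1}\le V\le2\,v(\rho,F)\,C_0^{-1}.
\]
The constant $k_0\in[0,1]$ depends only on the design, and it is positive if $\sup_j|X_j|<\infty$.
\end{lem}

\begin{proof}
In the first case, Theorem \ref{thm:class} and \eqref{eq:M2} give consistency and $H>0$. In the second case, $H=-\int\psi g'>0$, the function $M$ is even, and
\[
M'(u)=\int_0^\infty\psi(x)\{g(x-u)-g(x+u)\}dx>0,\qquad u>0.
\]
So Lemma \ref{lem:basic}(1) gives consistency.

With probability tending to one, $\partial_hG_n(\hat h)=0$, that is,
\[
\Big(\frac1n\sum_{j=1}^n\int_0^1\rho''(S_j-tZ_j\cdot\hat h)dt\,Z_j^{\otimes2}\Big)\sqrt n\,\hat h=\frac1{\sqrt n}\sum_{j=1}^n\psi(S_j)Z_j.
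\]
The matrix on the left tends to $HC_0$ in probability. This follows from the law of large numbers and from $E[\sup_{|u|\le\tau}|\rho''(S+u)-\rho''(S)|]\to0$ as $\tau\to0$.

Let $\bar\psi(x):=E[\psi(x-\ep_1)]$, $\sigma_0^2:=E[\psi(S)^2]$ and $\sigma_1^2:=E[\bar\psi(\ep_1)^2]$. As $\psi$ is odd, the projections of $\psi(S)$ on $\ep_2$ and $\ep_1$ are $\bar\psi(\ep_2)$ and $-\bar\psi(\ep_1)$, both centered. Hence $2\sigma_1^2\le\sigma_0^2$ and $E[\psi(S_1)\psi(S_2)]=-\sigma_1^2$. The central limit theorem for bounded $1$-dependent variables \cite{Ber} gives the normal limit, with
\[
V=H^{-2}C_0^{-1}\{(\sigma_0^2-2\sigma_1^2)C_0+\sigma_1^2E_0\}C_0^{-1},\qquad E_0:=2C_0-D_0-D_0^\top.
\]
Since $E_0=\lim n^{-1}\sum_j(Z_{j+1}-Z_j)^{\otimes2}$, we have $0\le E_0\le4C_0$. Let $k_0$ be the largest number in $[0,1]$ with $E_0\ge2k_0C_0$. The matrix in braces then lies between $k_0\sigma_0^2C_0$ and $2\sigma_0^2C_0$.

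Finally, let the $X_j$ be bounded. For $u\in\R^q$, summation by parts gives
\[
\sum_{j\le n}(u\cdot Z_j)^2=-\sum_{j<n}(u\cdot X_{j+1})\,u\cdot(Z_{j+1}-Z_j)+O(1).
\]
Thus $u^\top C_0u\le\sup_j|u\cdot X_j|\,(u^\top E_0u)^{1/2}$. So $E_0$ is positive definite, and $k_0>0$.
\end{proof}

In particular, both conclusions of \cite[Theorem 2.4]{KM} hold for every $F$, and the polynomial tail estimate improves to \eqref{eq:tail}. We now determine how far the variance can be lowered. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide absolute constants unless stated otherwise.

\begin{thm}\label{thm:var}
Let $0<p\le e^{-4}$ and $\ell:=\log(1/p)$.
\begin{enumerate}
\item There is $F\in\mathcal F_p$ such that $v(\rho,F)\gtrsim p^{-8/3}$ for every loss $\rho$. There is a sublinear negative definite loss, depending on $p$, with $v^*(\rho,p)\lesssim p^{-8/3}$.
\item No fixed loss satisfies $v^*(\rho,p)=O(p^{-8/3}\ell^{1/3})$ as $p\to0$. For each $\kappa>1/3$, some fixed sublinear negative definite loss satisfies $v^*(\rho,p)=O(p^{-8/3}\ell^{\kappa})$.
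\item For the Cauchy loss, $v^*(\rho,p)\asymp p^{-3}\ell^{3/2}$.
\item The infimum of $v^*(\rho,p)$ over convex losses is $\asymp p^{-4}$.
\end{enumerate}
The lower bounds use only scale mixtures of centered normal or Cauchy laws, to which Lemma \ref{lem:AN} applies for every loss.
\end{thm}

\begin{proof}
\noindent\textit{Lower bounds in (1), (2) and (4).}
For $s\ge1$, take
\[
F=2p\,N(0,1)+(1-2p)\,N(0,s^2)\in\mathcal F_p.
\]
Differencing reduces the weight of the narrow component to $4p^2$, which allows the wide component to mask it. Let $n_a$ be the $N(0,a)$ density. The density of $S$ is $g=4p^2n_2+g_1$, where
\[
g_1:=4p(1-2p)n_{1+s^2}+(1-2p)^2n_{2s^2}.
\]
Both variances in $g_1$ lie in $[s^2,2s^2]$, so
\[
g(x)\gtrsim s^{-1}e^{-x^2/(4s^2)},\qquad |g_1'(x)|\lesssim s^{-3}|x|e^{-x^2/(4s^2)}.
\]
Introduce the positive increasing function
\[
L(s):=\int\psi(x)^2e^{-x^2/(4s^2)}dx,\qquad\text{with}\quad sL'(s)=\frac1{2s^2}\int x^2\psi(x)^2e^{-x^2/(4s^2)}dx.
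\]
Then $E[\psi(S)^2]\gtrsim L(s)/s$. Apply the Cauchy--Schwarz inequality to $H=-\int\psi g'$. In the term containing $g_1'$, the factor $|x|$ may be placed in either of the two resulting integrals. This gives
\[
|H|\lesssim p^2L(1)^{1/2}+s^{-3/2}\min\{L(s),sL'(s)\}^{1/2},
\]
and therefore
\begin{equation}\label{eq:key}
v(\rho,F)\gtrsim\frac{L(s)}{sp^4L(1)+s^{-2}\min\{L(s),sL'(s)\}}.
\end{equation}
Taking $s=p^{-4/3}$ and using $L(1)\le L(s)$ proves the lower bound in (1).

For (2), suppose that $v^*(\rho,p)=O(p^{-8/3}\ell^{1/3})$. In this paragraph, constants may depend on $\rho$. For large $s$, put
\[
y:=sL'(s)+s^{-1},\qquad p:=(y/s^3)^{1/4}.
\]
Since $\psi$ is bounded, $sL'(s)\lesssim s$. Thus $s^{-1}\le p\lesssim s^{-1/2}$, so that $p\to0$ and $\ell\le\log s$. The denominator in \eqref{eq:key} is $\lesssim sp^4$. Hence
\[
L(s)\lesssim sp^{4/3}\ell^{1/3}\le(y\log s)^{1/3}.
\]
Because $L(s)\ge L(1)>0$ and $s^{-1}\log s\to0$, it follows that
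\[
\frac{L'(s)}{L(s)^3}\gtrsim\frac1{s\log s}\qquad\text{for all large }s.
\]
The left side is integrable at infinity and the right side is not, a contradiction.

If $\rho$ is convex, then $|\psi(x)|\to\|\psi\|_\infty$ as $|x|\to\infty$. Hence $\liminf_{s\to\infty}E[\psi(S)^2]\gtrsim\|\psi\|_\infty^2$, while $|H|\le\|\psi\|_\infty\|g'\|_{L^1}\lesssim\|\psi\|_\infty(p^2+s^{-1})$. Letting $s\to\infty$ proves the lower bound in (4).

\medskip\noindent\textit{Upper bounds.}
Let $F\in\mathcal F_p$. For $0\le a\le1/2$, let $\rho_a$ be given by \eqref{eq:nd} with $\Lambda(dt)=t^{1-a}e^{-t}dt$. Its derivative is
\begin{equation}\label{eq:psia}
\psi_a(x)=\Gamma(1-a)(1+x^2)^{(a-1)/2}\sin\{(1-a)\arctan x\}.
\end{equation}
So $\rho_a$ is a sublinear negative definite loss, and $\rho_0$ is the Cauchy loss. Put
\[
H_a:=\int_0^\infty t^{1-a}e^{-t}\chi(t)dt,\qquad R:=E\Big[\frac1{1+S^2}\Big]=\int_0^\infty e^{-t}\chi(t)dt.
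\]
We will use \eqref{eq:M2} and the following estimates, proved in Lemma \ref{lem:aux} below:
\begin{gather}
R\gtrsim p^2,\qquad H_0\gtrsim p^2/\ell,\qquad H_a\gtrsim p^2\quad(1/4\le a\le1/2),\label{eq:aux1}\\
E[\psi_a(S)^2]\lesssim R/(1-2a)\quad(0\le a<1/2).\label{eq:aux2}
\end{gather}

For (1), let $s=p^{-4/3}$ and
\[
\psi(x):=\psi_{1/4}(x)+s^{-1/2}\{\arctan x-\arctan(x/s)\}.
\]
This defines a sublinear negative definite loss, with
\[
\Lambda(dt)=\{t^{3/4}e^{-t}+s^{-1/2}(e^{-t}-e^{-st})\}dt.
\]
The first term of $\Lambda$ gives $H\gtrsim p^2=s^{-3/2}$. Since $0\le\chi\le1$, the second gives $H\ge s^{-1/2}(R-s^{-1})$. By \eqref{eq:aux2},
\[
E[\psi(S)^2]\lesssim R+s^{-1}\le s^{1/2}H+2s^{-1}.
\]
Therefore $v(\rho,F)\lesssim s^{1/2}H^{-1}+s^{-1}H^{-2}\lesssim s^2=p^{-8/3}$.

For (2), we may assume that $b:=3\kappa/2\in(1/2,1]$, and constants may depend on $b$. Take the sublinear negative definite loss
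\[
\rho:=\int_{1/4}^{1/2}\rho_a\,(1/2-a)^{b-1}da.
\]
By \eqref{eq:aux1}, $H\gtrsim p^2$. By \eqref{eq:aux2} and Minkowski's inequality,
\[
E[\psi(S)^2]^{1/2}\lesssim R^{1/2}\int_{1/4}^{1/2}(1/2-a)^{b-3/2}da\lesssim R^{1/2}.
\]
Here $\Lambda(dt)=w(t)e^{-t}dt$, with the increasing function $w(t):=\int_0^{1/4}t^{1/2+y}y^{b-1}dy$. Splitting the integral for $R$ at $\tau$ gives $R\le\tau+H/w(\tau)$. For $\tau\le e^{-4}$, restricting to $y\le1/\log(1/\tau)$ gives $w(\tau)\gtrsim\tau^{1/2}\log^{-b}(1/\tau)$. Thus
\[
v(\rho,F)\lesssim\tau p^{-4}+p^{-2}\tau^{-1/2}\log^b(1/\tau).
\]
For small $p$, the choice $\tau=p^{4/3}\ell^{2b/3}$ yields $v(\rho,F)\lesssim p^{-8/3}\ell^{\kappa}$.

For (3), we have $E[\psi_0(S)^2]\le R\le\tau+H_0/\tau$ for every $\tau>0$. With $\tau=H_0^{1/2}$, this gives $v(\rho_0,F)\le2H_0^{-3/2}\lesssim p^{-3}\ell^{3/2}$.

For (4), take $\psi=\arctan$. Then $H=R\gtrsim p^2$, so $v(\rho,F)\lesssim p^{-4}$.

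\medskip\noindent\textit{Lower bound in (3).}
Let $\mathcal C_y$ be the centered Cauchy law with scale $y$. Put $k:=2p/\ell$, $s:=\ell^{1/2}/p$, and
\[
F:=k\int_1^{1/p}\mathcal C_y\,dy+k_1\,\mathcal C_s,\qquad k_1:=1-k(p^{-1}-1)\ge\tfrac12.
\]
For $y\ge1$ we have $\mathcal C_y([-1,1])\ge1/(2y)$. Hence $F([-1,1])\ge k\ell/2=p$. For $t>0$,
\[
\varphi(t)=k\,\frac{e^{-t}-e^{-t/p}}t+k_1e^{-st}.
\]
Since $0\le e^{-t}-e^{-t/p}\le1$, it follows that
\[
H_0\le2k^2\int_0^\infty\frac{e^{-t}-e^{-t/p}}t\,dt+2\int_0^\infty te^{-2st}dt=2k^2\ell+\frac1{2s^2}\le\frac9{s^2}.
\]
The law of $S$ dominates $\frac14\mathcal C_{2s}$, whose density is $\gtrsim s^{-1}$ on $[1,2]$. So $E[\psi_0(S)^2]\gtrsim s^{-1}$, and $v(\rho_0,F)\gtrsim s^3=p^{-3}\ell^{3/2}$.
\end{proof}

\begin{lem}\label{lem:aux}
The estimates \eqref{eq:aux1} and \eqref{eq:aux2} hold for all $F\in\mathcal F_p$ and $0<p\le e^{-4}$.
\end{lem}

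\begin{proof}
Choose $x$ with $F([x-1,x+1])\ge p$. Then
\[
\frac p2\le E\Big[\frac1{1+(\ep_1-x)^2}\Big]\le\int_0^\infty e^{-t}|\varphi(t)|dt.
\]
By the Cauchy--Schwarz inequality, the square of the last integral is at most $R$, and also at most $\Gamma(a)H_a$ for $a>0$. For $a=0$, discard the interval $[0,p/4]$, which contributes at most $p/4$. This gives
\[
\frac{p^2}{16}\le H_0\int_{p/4}^\infty\frac{e^{-t}}t\,dt\lesssim H_0\,\ell,
\]
and \eqref{eq:aux1} follows.

For every integer $k$,
\[
P[|S-k|\le\tfrac12]\le2E\Big[\frac1{1+(S-k)^2}\Big]=2\int_0^\infty e^{-t}\chi(t)\cos(kt)dt\le2R.
\]
By \eqref{eq:psia}, $\psi_a(x)^2\le\pi(1+x^2)^{a-1}$. Hence $E[\psi_a(S)^2]\lesssim R\sum_{k\in\mathbb Z}(1+|k|)^{2a-2}\lesssim R/(1-2a)$.
\end{proof}

\begin{rem}[The cost of differencing]
Let $I$ denote the Fisher information for location. The Cauchy--Schwarz inequality gives $I(S)\ge1/v(\rho,F)$. Conversely, the estimates leading to \eqref{eq:key} bound $(\int\psi g')^2/\int\psi^2g$ for every bounded $\psi$, and the supremum of this ratio is $I(S)$. Theorem \ref{thm:var}(1) thus yields the first of the relations
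\[
\inf_{F\in\mathcal F_p}I(\ep_2-\ep_1)\asymp p^{8/3},\qquad \inf_{F\in\mathcal F_p}I(\ep_1)\asymp p^{2}.
\]
The second is elementary. If $I(\ep_1)<\infty$ and $f$ is the density of $\ep_1$, then $p\le2\sup f\le\|f'\|_{L^1}\le I(\ep_1)^{1/2}$, and a normal law with scale of order $1/p$ attains this order. The exponent $8/3$ is therefore the cost of treating each difference by its own marginal loss. We do not claim it as a lower bound for all estimators of $\mu$.
\end{rem}

\end{document}
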